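# No Fixed Grid Attains the Infill Limit of the Empirical Process for Rapidly Mixing Random Fields with Continuous Marginals

Claude

*Autonomous unpublished manuscript*

For a stationary random field in $\mathbb R^d$ observed on a growing region, the limiting covariance of the empirical process is an integral if the sampling grid is refined, and a lattice sum if the grid is held fixed. We ask whether the two can coincide, as they can for the sample mean. Suppose that the field is measurable, has a continuous marginal distribution, and has $\alpha$-mixing coefficient $O(k^{-\tau}b^\theta)$ at distance $k$ and volume $b$, with $\tau>2d$ and $\theta<\tau/d$. We show that the two limits always differ. More generally, on sites at least a fixed distance apart, every empirical distribution function with nonnegative weights has an asymptotic integrated risk exceeding the infill risk by a positive constant. The quantile levels at which a fixed grid loses nothing can form any closed subset of $[0,1]$ containing the endpoints, except $[0,1]$ itself. For $d=1$ and unrestricted $\theta$, the risk gap holds whenever $\tau>2$ and can fail for each $1<\tau<2$.

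*Keywords and phrases:* Aliasing, increasing domain asymptotics, infill asymptotics, percolation, random mosaic, $\alpha$-mixing random field.

## 1 Introduction

Let $\{Z(s):s\in\mathbb R^d\}$ be a stationary random field (r.f.) with marginal cumulative distribution function (CDF) $G$. Suppose that it is observed at the $N_n$ points of a cubic grid $\mathcal S_n$ of spacing $h_n$ in a growing region $R_n=\lambda_nR_0$. The empirical distribution function (EDF) and the empirical process are

$$F_n(z)\equiv N_n^{-1}\sum_{s\in\mathcal S_n}I(Z(s)\le z),\qquad \xi_n(z)\equiv\lambda_n^{d/2}[F_n(z)-G(z)].\tag{1.1}$$

Zhu and Lahiri (2002) establish a functional central limit theorem for $\xi_n$, and for its blockwise bootstrap version, under the infill condition $h_n\to0$. With $H(z_1,z_2;s)\equiv P(Z(0)\le z_1,Z(s)\le z_2)$, the limiting covariance is $|R_0|^{-1}$ times

$$\int_{\mathbb R^d}[H(z_1,z_2;s)-G(z_1)G(z_2)]\,ds.\tag{1.2}$$

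Their Remark 3.1 uses the same symbol for the limit on a fixed grid. When $h_n\equiv h$, however, the integral is replaced by

$$h^d\sum_{k\in\mathbb Z^d}[H(z_1,z_2;hk)-G(z_1)G(z_2)].\tag{1.3}$$

By the classical aliasing argument, (1.3) minus (1.2) is a nonnegative definite kernel. We ask whether it can vanish. That is, can the EDF on a fixed grid be as accurate, at every level, as the EDF under unlimited infill?

Two examples suggest that it can. The integral of white noise over a sliding unit cube has covariance $\prod_i(1-|s_i|)_+$, whose integral equals its sum over $\mathbb Z^d$. For this r.f., which has a finite range of dependence, infill does not improve the sample mean. Next, put i.i.d. values on the cells of a uniformly shifted unit grid. Then (1.2) and (1.3) agree for $h=1$ and all $z_1,z_2$, and distant pairs of observations are independent. This second r.f. is not mixing, since the shift is visible everywhere.

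In this article, we prove that equality is impossible for measurable r.f.s under the hypotheses of Theorem 3.1 of Zhu and Lahiri (2002). Irregular separated sites and unequal nonnegative weights do not help. Although the conclusion concerns only bivariate distributions, the second example shows that decay of bivariate dependence cannot imply it. Our proof combines a conservation law for the sets on which the r.f. is constant with a percolation argument. We also show that the obstruction is global: the loss can be confined to any prescribed open interval of quantile levels, however short.

Section 2 describes the framework. Section 3 states the results and compares them with earlier work. The proofs are in Section 4.

## 2 Framework and Assumptions

### 2.1 Random Field

We write $\|\cdot\|$ for the maximum norm, $B(x,L)\equiv\{s:\|s-x\|\le L\}$, and $|A|$ for Lebesgue measure. We assume:

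- (A.1) The r.f. $Z(\cdot)$ is strictly stationary and jointly measurable, and $G$ is continuous.

Fix an integer $p\ge1$. Let $\alpha(k;b)$ be the supremum of $|P(D_1\cap D_2)-P(D_1)P(D_2)|$ over events $D_i\in\sigma(Z(s):s\in S_i)$. Here $S_1,S_2$ range over sets at distance at least $k$, each a union of at most $p$ cubes of total volume at most $b$. The lower bounds below use only single cubes, while the examples are valid for every $p$.

- (A.2) For some $\tau>d$ and $\theta>0$, we have $\alpha(k;b)\le\text{const.}\,k^{-\tau}b^\theta$ for all $k,b\ge1$.

The variables $U(s)\equiv G(Z(s))$ are uniform on $[0,1]$, and $I(Z(s)\le z)=I(U(s)\le G(z))$ a.s. Define

$$\gamma(u,v;s)\equiv P(U(0)\le u,U(s)\le v)-uv,$$

$$\sigma_0(u,v)\equiv\int\gamma(u,v;s)\,ds,\qquad \sigma_h(u,v)\equiv h^d\sum_{k\in\mathbb Z^d}\gamma(u,v;hk)\quad(h>0).$$

For $h\ge0$, let $\mathcal W_h$ be a measurable centered Gaussian process on $[0,1]$ with covariance $|R_0|^{-1}\sigma_h$. Thus $\mathcal W_0$ is the limit of Zhu and Lahiri (2002) on the quantile scale. Our proofs do not use any central limit theorem.

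### 2.2 Asymptotic Framework

- (A.3) $R_n=\lambda_nR_0$, where $\lambda_n\to\infty$ and $R_0$ is a nonempty bounded open set with $|\partial R_0|=0$.

A set is *$\delta$-separated* if its distinct points are at distance at least $\delta$. A *$\delta$-separated design* consists of such a set $\mathcal S\subset R_n$ and nonrandom weights $\omega_s\ge0$ that sum to one. Its weighted EDF and normalized risk are

$$\hat F(z)\equiv\sum_{s\in\mathcal S}\omega_sI(Z(s)\le z),\qquad M_n(\hat F)\equiv\lambda_n^d\,E\int(\hat F-G)^2\,dG.$$

Keeping $\delta$ fixed gives pure increasing domain asymptotics. The benchmark is the *infill risk*

$$M_0\equiv E\int_0^1\mathcal W_0(u)^2\,du=|R_0|^{-1}\int_0^1\sigma_0(u,u)\,du.$$

### 2.3 Plateaus

The *plateau* of $s$ is $A(s)\equiv\{x:U(x)=U(s)\}$. The plateaus partition $\mathbb R^d$. They may be disconnected or have volume zero. With $\pi(s)\equiv P(U(s)=U(0))$, we have

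$$\int\pi(s)\,ds=E|A(0)|,\qquad \sum_k\pi(hk)=E\,\#(A(0)\cap h\mathbb Z^d).\tag{2.1}$$

## 3 Main Results

### 3.1 Separated Designs

**Theorem 3.1** *Suppose that (A.1)–(A.3) hold with $\tau>2d$ and $\theta<\tau/d$. For every $\delta>0$ there exist $c>0$ and $n_0$ such that*

$$M_n(\hat F)\ge M_0+c$$

*for all $n\ge n_0$ and all $\delta$-separated designs in $R_n$. In contrast, $M_n(F_n)\to M_0$ whenever $h_n\to0$.*

The sites and weights may be chosen with full knowledge of the law of $Z(\cdot)$. Since the bound is uniform, it also covers random $\delta$-separated designs that are independent of the r.f. The constant $c$ depends on $\delta$, $R_0$ and the law of the r.f., and we do not obtain an explicit value for it.

The error of systematic sampling has long been studied through Fourier analysis; see Kendall (1948), Matérn (1960) and Stein (1993). Lahiri (2003) gives central limit theorems for weighted sums in both asymptotic regimes. For one function of the r.f., the classical theory shows that a grid loses nothing exactly when the spectral density vanishes at the nonzero points of the dual lattice. It does not say whether this can happen for the indicators of all levels at once, and we know of no earlier treatment of that question.

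Theorem 3.1 is comparatively easy when the plateaus have volume zero. The difficult case is that of a random mosaic, whose cells might all be measured exactly by the design.

### 3.2 Regular Grids

Let $\mathcal E_h\equiv\{u\in[0,1]:\sigma_h(u,u)=\sigma_0(u,u)\}$ be the set of levels at which the grid of spacing $h$ loses nothing.

**Theorem 3.2** *Let $d\ge1$ and $h>0$.*

*(i) Suppose that (A.1) and (A.2) hold with $\tau>2d$ and $\theta<\tau/d$. Then $\mathcal E_h$ is closed, contains $0$ and $1$, and is not $[0,1]$. Moreover,*

$$h^d\,E\,\#(A(0)\cap h\mathbb Z^d)>E|A(0)|,\tag{3.1}$$

*and the laws of $\mathcal W_h$ and $\mathcal W_0$ are mutually singular.*

*(ii) Conversely, let $\mathcal E$ be closed, with $\{0,1\}\subset\mathcal E\subsetneq[0,1]$. Then $\mathcal E_h=\mathcal E$ for some r.f. that satisfies (A.1) and has a finite range of dependence.*

Inequality (3.1) has a geometric consequence. Under the hypotheses of (i), the plateaus cannot all be fundamental domains of $h\mathbb Z^d$, or finite disjoint unions of such domains. Stationary partitions whose cells merely have equal volumes are studied by Gabrielli, Joyce and Torquato (2008) and Klatt, Last, Lotz and Yogeshwaran (2025).

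The closest results that we know also derive long-range order from a counting constraint. On the line, strongly suppressed number fluctuations of a point process force a periodic factor (Aizenman, Goldstein and Lebowitz, 2001; Björklund, 2026). Holroyd, Schramm and Wilson (2017) use height functions to exclude finitely dependent 3-colorings of $\mathbb Z^d$ for $d\ge2$. Those arguments rest on integer-valued counts. Ours uses small translations of the design, which allows real weights and any dimension.

### 3.3 The Mixing Rate

On the line, we can locate the critical value of $\tau$ when no restriction is placed on $\theta$.

**Theorem 3.3** *Let $d=1$ and assume (A.3).*

*(i) If (A.1) and (A.2) hold with $\tau>2$ and any $\theta$, then the conclusions of Theorems 3.1 and 3.2(i) hold.*

*(ii) There is a r.f. satisfying (A.1) such that*

$$\alpha(k;b)\le\text{const.}\,b^2k^{-2}(\log k)^4\qquad(k\ge2,\ b\ge1)\tag{3.2}$$

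*and $\sigma_1\equiv\sigma_0$. For this r.f., $M_n(F_n)\to M_0$ on the fixed grid $h_n\equiv1$.*

Since $\alpha\le1$, the bound (3.2) gives (A.2) for all $1<\tau<2$ and $\theta>\tau$. These pairs come arbitrarily close to the corner $(2,2)$ of the region in Theorem 3.1. We do not settle the remaining parameter values for $d=1$, or whether the exponent $2d$ is sharp for $d\ge2$.

### 3.4 Applications

The first application identifies the marginal distributions for which infill can be superfluous.

**Corollary 3.1** *Let $G$ be any CDF and let $h>0$. Consider the measurable stationary r.f.s with marginal $G$ that satisfy (A.2) for some $\tau>2d$ and $\theta<\tau/d$. This class contains a r.f. for which (1.2) and (1.3) agree at all $z_1,z_2$ if and only if $G$ has an atom.*

The second shows that every critical value of the limiting Cramér–von Mises statistic is strictly larger on a fixed grid.

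**Corollary 3.2** *Under the hypotheses of Theorem 3.2(i), for every $x>0$,*

$$P\Big(\int_0^1\mathcal W_h^2\le x\Big)<P\Big(\int_0^1\mathcal W_0^2\le x\Big).$$

## 4 Proofs

### 4.1 Proof of Theorem 3.1

Constants denoted by $C$ may depend on $d$, $\delta$ and the law of the r.f., but not on $n$ or the design. The inequality $|\mathrm{Cov}(X,Y)|\le4\alpha\|X\|_\infty\|Y\|_\infty$, where $\alpha$ is the mixing coefficient between $X$ and $Y$ (Doukhan, 1994, Section 1.2), gives

$$|\mathrm{Cov}(f_1(U(0)),f_2(U(s)))|\le a(s)\equiv C(1+\|s\|)^{-\tau}\tag{4.1}$$

for Borel functions with $|f_1|,|f_2|\le1$. For a $\delta$-separated set $\mathcal S$, a point $x$ and $\rho\ge1$,

$$\#(\mathcal S\cap B(x,\rho))\le C\rho^d,\qquad\sum_{s\in\mathcal S\setminus B(x,\rho)}a(s-x)\le C\rho^{d-\tau}.\tag{4.2}$$

A bounded measurable stationary r.f. $X$ has a continuous covariance function. Indeed, $E|X(t)-X(0)|=E\int_{[0,1]^d}|X(s+t)-X(s)|\,ds\to0$ as $t\to0$, by continuity of translation in $L^1$.

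Given a design with $N$ sites, put

$$V\equiv|R_n|,\qquad w_s\equiv V\omega_s,\qquad T\equiv\sum_sw_s^2.$$

Let $\mu$ place mass $w_s$ at $s$, let $\ell$ be Lebesgue measure on $R_n$, and let $\nu\equiv\mu-\ell$. For a bounded even Borel function $f$ and a finite signed measure $\zeta$, write

$$Q_f(\zeta)\equiv\iint f(s-s')\,\zeta(ds)\,\zeta(ds').$$

With $\kappa(s)\equiv\int_0^1\gamma(u,u;s)\,du$, Fubini's theorem gives

$$M_n(\hat F)=\frac{Q_\kappa(\mu)}{|R_0|V},\qquad M_0=\frac1{|R_0|}\int\kappa,\qquad Q_\pi(\zeta)=E\sum_A\zeta(A)^2.\tag{4.3}$$

The last sum runs over the plateaus and has countably many nonzero terms. In particular, $Q_\pi^{1/2}$ is a translation invariant seminorm.

#### Lemmas for Quadratic Forms

The first two lemmas require only (A.1)–(A.3). They reduce the theorem to a lower bound on $Q_\pi(\nu)$.

**Lemma 4.1** *Let $f$ be an even Borel function with $|f|\le a$.*

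*(i) Uniformly over $\delta$-separated designs, $Q_f(\mu)=V\int f+Q_f(\nu)+o(T+V)$.*

*(ii) For the equally weighted grid with $h_n\equiv h$, we have $Q_f(\mu)/V\to h^d\sum_kf(hk)$. If $h_n\to0$ and $f$ is continuous, the limit is $\int f$.*

**Proof:** Put $b_n(s)\equiv\int_{R_n^c}f(s-y)\,dy$. Since $\mu$ and $\ell$ both have mass $V$,

$$Q_f(\mu)=Q_f(\nu)+V\int f-2\int b_n\,d\mu+\int b_n\,d\ell.$$

We have $|b_n(s)|\le C(1+\mathrm{dist}(s,R_n^c))^{d-\tau}$. By (A.3), a neighborhood of $\partial R_n$ of any fixed width has volume $o(V)$, and hence contains $o(V)$ separated sites. Therefore $\int|b_n|\,d\ell=o(V)$ and $\sum_{s\in\mathcal S}b_n(s)^2=o(V)$, uniformly over designs. The Cauchy–Schwarz inequality gives (i).

For (ii), let $N(k)$ count the sites $s$ for which $s+h_nk$ is also a site. Then

$$\frac{Q_f(\mu)}V=\frac V{Nh_n^d}\sum_kh_n^df(h_nk)\frac{N(k)}N.$$

By (A.3), $Nh_n^d/V\to1$, and $N(k)/N\to1$ uniformly while $h_nk$ stays bounded. The bound $|f|\le a$ controls the tails. $\square$

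**Lemma 4.2** *We have $\pi\le a$. Further, there are numbers $\epsilon_m\to0$ such that, for all $m,n\ge1$ and all $\delta$-separated designs,*

$$4m\,Q_\kappa(\nu)\ge Q_\pi(\nu)-\epsilon_m(T+V),\qquad T\le2Q_\pi(\nu)+2V\int\pi.$$

**Proof:** Let $\{J_i\}$ be a finite partition of $[0,1]$ into intervals. As in Rio (2017, Chapter 1), apply (4.1) to $f_1=f_2=\sum_i\pm I_{J_i}$ and average over independent signs. This gives

$$\Big|\sum_i\mathrm{Cov}\big(I(U(0)\in J_i),I(U(s)\in J_i)\big)\Big|\le a(s).\tag{4.4}$$

For $J(v)\equiv(v,v+1/m]$, define

$$q_m(s)\equiv m\int_{\mathbb R}\mathrm{Cov}\big(I(U(0)\in J(v)),I(U(s)\in J(v))\big)\,dv.$$

This is an average of sums of the form (4.4), so $|q_m|\le a$. Direct integration gives

$$q_m(s)=E(1-m|U(0)-U(s)|)_+-m\int P(U(0)\in J(v))^2\,dv,$$

and the subtracted term lies in $[0,1/m]$. Hence $q_m\to\pi$ pointwise, which shows that $\pi\le a$. The difference $r_m\equiv q_m-\pi$ satisfies $r_m\ge-\min(1/m,2a)$ and $\int|r_m|\to0$.

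Since $0\le w_sw_{s'}\le(w_s^2+w_{s'}^2)/2$, expanding $\nu=\mu-\ell$ yields

$$Q_{r_m}(\nu)\ge-T\sup_x\sum_{s\in\mathcal S}\min\{1/m,2a(s-x)\}-3V\int|r_m|.$$

By (4.2), the supremum tends to zero as $m\to\infty$, uniformly in $\mathcal S$.

Now put $X(u)\equiv\nu\{s:U(s)\le u\}$. Its variance vanishes outside $(0,1)$ and has integral $Q_\kappa(\nu)$. Thus

$$Q_{q_m}(\nu)=m\int\mathrm{Var}[X(v+1/m)-X(v)]\,dv\le4m\,Q_\kappa(\nu),$$

which proves the first inequality. For the second, $\pi\ge0$ and $\pi(0)=1$ give $T\le Q_\pi(\mu)\le2Q_\pi(\nu)+2Q_\pi(\ell)$, and $Q_\pi(\ell)\le V\int\pi$. $\square$

#### Lemmas for Plateaus

We now assume that $\tau>2d$ and $\theta<\tau/d$. Let $\mathcal S$ be a finite $\delta$-separated set and let $\|t\|\le1$. Call $s\in\mathcal S$ *active* if $U(s)\ne U(s+t)$. Two active sites $s,s'$ are *adjacent* if

$$\{U(s),U(s+t)\}\cap\{U(s'),U(s'+t)\}\ne\emptyset.$$

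The connected components of this graph are called *clusters*. Define

$$\psi_t(L)\equiv\sup_{\mathcal S}\ \sup_{s\in\mathcal S}P\big(s\text{ is active and its cluster is not contained in }B(s,L)\big).$$

**Lemma 4.3** *There is an $\epsilon_0>0$ such that $\psi_t(L)\to0$ as $L\to\infty$, whenever $\|t\|\le1$ and $\pi(t)\ge1-\epsilon_0$.*

**Proof:** We adapt the multiscale argument of Gouéré (2008). Since $\pi\le a$, two given sites are adjacent with probability at most $Ca(s-s')$. By (4.2), for $L\ge2$,

$$P\big(\text{some }s\in B(x,30L)\text{ is adjacent to a site at distance}>L\big)\le CL^{2d-\tau}.\tag{4.5}$$

Let $D(x,L)$ be the event that a path of adjacent sites inside $B(x,3L)$ joins $B(x,L)$ to the complement of $B(x,2L)$. This event depends only on the r.f. in $B(x,3L+1)$. Put $\phi(L)\equiv\sup_{\mathcal S,x}P(D(x,L))$.

Cover $B(x,30L)$ by $30^d$ cubes $B(y,L)$. Suppose that $D(x,10L)$ occurs through a path whose steps have length at most $L$. Its endpoints are more than $10L$ apart, so they lie in covering cubes with centers satisfying $\|y-y'\|>8L$. Follow the path from each endpoint until it first leaves $B(y,2L)$ or $B(y',2L)$, respectively. This shows that both $D(y,L)$ and $D(y',L)$ occur.

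These two events depend on cubes of volume at most $(7L)^d$ at distance at least $L$. With $K\equiv30^{2d}$, (A.2) and (4.5) give

$$\phi(10L)\le K\phi(L)^2+e(L),\qquad e(L)\equiv C\big(L^{d\theta-\tau}+L^{2d-\tau}\big).$$

Both exponents are negative, and the constants do not depend on $t$.

Choose $L_0\ge2$ with $e(L_0)\le1/(4K)$. Since $D(x,L_0)$ requires an active site in $B(x,L_0)$, we have $\phi(L_0)\le CL_0^d(1-\pi(t))$. Choose $\epsilon_0$ so that this is at most $1/(2K)$. For $L_j\equiv10^jL_0$, induction gives $\phi(L_j)\le1/(2K)$. Consequently $\phi(L_{j+1})\le\phi(L_j)/2+e(L_j)$, and so $\phi(L_j)\to0$.

Finally, (4.5) gives $\psi_t(2L_j)\le\phi(L_j)+CL_j^{2d-\tau}$, and $\psi_t$ is nonincreasing. $\square$

The next lemma is the conservation law. Shifting a site by $t$ moves the centroid of its plateau by $t$ on average. Small clusters cannot carry this net motion unless some plateaus gain or lose weight. Write $\zeta^t$ for the translate of a measure $\zeta$ by $t$.

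**Lemma 4.4** *Suppose that $|A(0)|>\eta$ a.s. for some $\eta>0$. Then there exist $t\ne0$ and $c_0>0$ such that every $\delta$-separated design satisfies*

$$Q_\pi(\mu^t-\mu)\ge c_0V^2/N.$$

**Proof:** The volumes of plateaus, and their first moments about the reference point, inherit stationarity from $U(\cdot)$. Indeed, they are limits of integrals $\int f(y)I(U(s+y)=U(s))\,dy$ with $f$ bounded and compactly supported. By Fubini's theorem, the joint moments of such integrals are determined by the finite-dimensional distributions.

It follows that, almost surely, almost every point lies in one of the countably many plateaus of positive volume. Summing over these,

$$1-\pi(t)=E\sum_A\big|\{s\in A\cap[0,1]^d:s+t\notin A\}\big|.$$

This tends to zero as $t\to0$, by continuity of translation and dominated convergence. Fix $t\ne0$ to which Lemma 4.3 applies.

Let $g_A$ be the centroid of $A$, and write $g(s)\equiv g_{A(s)}$. Since $\tau>d+1$,

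$$E\|g(0)\|\le\eta^{-1}\int\|y\|\pi(y)\,dy<\infty.$$

The r.f. $g(s)-s$ is stationary. Hence $\Delta(s)\equiv g(s+t)-g(s)$ has an integrable law that does not depend on $s$, and

$$E\sum_{s\in\mathcal S}w_s\Delta(s)=Vt.\tag{4.6}$$

Only active sites contribute to this sum.

Call a cluster *good* if its diameter is at most $L$ and all its sites satisfy $\|g(s)-s\|\le L'$ and $\|g(s+t)-s\|\le L'$. A given site belongs to a cluster that is not good with probability at most

$$\psi_t(L/2)+CL^dP\big(\max(\|g(0)\|,\|g(t)\|)>L'\big).$$

This can be made arbitrarily small by choosing first $L$ and then $L'$. We fix them, independently of the design, so that for every site

$$E\big[\|\Delta(s)\|\,I(s\text{ lies in a cluster that is not good})\big]\le\|t\|/2.\tag{4.7}$$

For a cluster $\mathcal C$, let $\mathcal A(\mathcal C)$ consist of the plateaus $A(s)$ and $A(s+t)$ with $s\in\mathcal C$. By the definition of adjacency, different clusters have disjoint collections. For $A\in\mathcal A(\mathcal C)$, only sites of $\mathcal C$ contribute to

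$$\mu^t(A)-\mu(A)=\sum_sw_s[I(s+t\in A)-I(s\in A)].$$

These differences therefore sum to zero over $\mathcal A(\mathcal C)$. For any $s_0\in\mathcal C$, it follows that

$$\sum_{s\in\mathcal C}w_s\Delta(s)=\sum_{A\in\mathcal A(\mathcal C)}(g_A-s_0)[\mu^t(A)-\mu(A)].$$

If $\mathcal C$ is good, then $\|g_A-s_0\|\le L+L'$ in each term. Together with (4.6) and (4.7), this yields

$$\frac{V\|t\|}2\le(L+L')\,E\sum_A|\mu^t(A)-\mu(A)|\le(L+L')\big[2N\,Q_\pi(\mu^t-\mu)\big]^{1/2}.$$

The last step uses (4.3) and the Cauchy–Schwarz inequality, since at most $2N$ terms are nonzero. $\square$

**Lemma 4.5** *There is a $c_1>0$ such that $Q_\pi(\nu)\ge c_1V$ for all large $n$ and all $\delta$-separated designs.*

**Proof:** The open cubes of side $\delta$ centered at the sites are disjoint. By (A.3), it follows that $N\le2\delta^{-d}V$ for large $n$. Put $\eta\equiv\delta^d/8$ and $\beta\equiv P(|A(0)|\le\eta)$.

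Suppose first that $\beta>0$. Call a site *heavy* if $w_s\ge2\eta$. The other sites have total weight at most $2\eta N\le V/2$. If a plateau of volume at most $\eta$ contains a heavy site, then $\nu(A)\ge\mu(A)/2\ge\eta$, so $\nu(A)^2\ge\eta\mu(A)/2$. Hence

$$Q_\pi(\nu)\ge\frac\eta2\sum_{s\text{ heavy}}w_sP(|A(s)|\le\eta)\ge\frac{\eta\beta V}4.$$

If $\beta=0$, Lemma 4.4 gives $Q_\pi(\mu^t-\mu)\ge c_0\delta^dV/2$. By the seminorm property,

$$Q_\pi(\mu^t-\mu)^{1/2}\le2Q_\pi(\nu)^{1/2}+Q_\pi(\ell^t-\ell)^{1/2}.$$

Since $Q_\pi(\ell^t-\ell)\le|R_n\triangle(R_n+t)|\int\pi=o(V)$, the result follows. $\square$

#### Proof of Theorem 3.1

Lemmas 4.2 and 4.5 give $T+V\le CQ_\pi(\nu)$ for large $n$. Fix $m$ with $C\epsilon_m\le1/2$. Then $Q_\kappa(\nu)\ge Q_\pi(\nu)/(8m)$. By Lemma 4.1(i), uniformly over designs and for large $n$,

$$Q_\kappa(\mu)-V\int\kappa\ge\Big(\frac1{8m}-o(1)\Big)Q_\pi(\nu)\ge\frac{c_1V}{16m}.$$

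The lower bound now follows from (4.3). The statement for $h_n\to0$ follows from Lemma 4.1(ii), since $\kappa$ is continuous. $\square$

### 4.2 Proof of Theorem 3.2

We first recall the aliasing inequality. Let $f$ be a continuous covariance function with $|f|\le Ca$. Its periodization $\sum_kf(x+hk)$ is nonnegative definite, being the limit of $M^{-d}\sum_{k,k'\in\{1,\dots,M\}^d}f(x+hk-hk')$. It is therefore largest at $x=0$. Integration over $[0,h)^d$ gives

$$\int f\le h^d\sum_kf(hk).\tag{4.8}$$

Applied to linear combinations of the indicators $I(U(s)\le u)$, this shows that $\sigma_h-\sigma_0$ is nonnegative definite.

**Part (i).** Both $\sigma_h(u,u)$ and $\sigma_0(u,u)$ are continuous in $u$ by dominated convergence, and both vanish at $0$ and $1$. Theorem 3.1 and Lemma 4.1(ii) show that their difference has a positive integral. This proves the assertions about $\mathcal E_h$. Applying Lemmas 4.1 and 4.5 to the equally weighted grid, with $f=\pi$, gives $h^d\sum_k\pi(hk)-\int\pi\ge c_1$. By (2.1), this proves (3.1).

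For singularity, we use quadratic variation, as in Baxter (1956). Let $Y_m$ be the sum of the squared increments of $|R_0|^{1/2}\mathcal W_h$ over the intervals $J_i=((i-1)/m,i/m]$. Let $\Gamma_m$ be the covariance matrix of these increments. The sum in (4.4) equals

$$P(U(0)\text{ and }U(s)\text{ lie in the same }J_i)-1/m,$$

which tends to $\pi(s)$. Thus $EY_m=\mathrm{tr}\,\Gamma_m\to h^d\sum_k\pi(hk)$.

If $\sum x_i^2=1$, the function $\sum x_iI_{J_i}$ is bounded by one and has mean square $1/m$. The largest eigenvalue of $\Gamma_m$ is therefore at most $h^d\sum_k\min\{1/m,a(hk)\}$, which tends to zero. Hence $\mathrm{Var}(Y_m)=2\,\mathrm{tr}\,\Gamma_m^2\to0$.

The same argument for $\mathcal W_0$ gives the limit $\int\pi$. Along a common subsequence, $Y_m$ converges almost surely to different constants under the two laws. They are therefore singular.

**Part (ii).** By scaling, take $h=1$. Call the components of $[0,1]\setminus\mathcal E$ *gaps*, and fix one gap $J_0$.

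We first pack unit cubes by a version of the dead leaves model of Matheron (1968). Take a Poisson process of unit intensity, with i.i.d. uniform ranks. To each point $x$ attach the large cube $x+[0,K)^d$, divided into $K^d$ half-open unit cubes. Keep a unit cube if it meets no large cube of higher rank. The kept cubes are disjoint.

The origin is covered if the highest ranked large cube meeting $[-1,1]^d$ exists and contains $[-1,1]^d$. This has probability

$$\big(1-e^{-(K+2)^d}\big)\Big(\frac{K-2}{K+2}\Big)^d,$$

which tends to one. Choose the integer $K$ large, and thin the kept cubes independently, so that the covered fraction is exactly $1-|J_0|$. Give the remaining cubes i.i.d. labels, uniform on $[0,1]\setminus J_0$. If $|J_0|=1$, no cubes remain.

Let $Y(\cdot)$ be an independent continuous stationary r.f. with values in $(0,1)$, uniform marginals, and range of dependence $1/4$. For example, transform the integral of white noise over a sliding cube of side $1/4$. Define $Z=U$ as follows.

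- On a cube whose label lies in $\mathcal E$, let $U(s)$ equal the label.
- Assign any other cube to the gap containing its label, and assign the uncovered set to $J_0$. At points assigned to a gap $(u_1,u_2)$, put $U(s)\equiv u_1+(u_2-u_1)Y(s)$.

This r.f. is measurable and stationary, with uniform marginals and a finite range of dependence.

Let $u\in\mathcal E$. Then $\{U\le u\}$ is a union of packing cubes if $u\le\inf J_0$, and $\{U>u\}$ is such a union if $u\ge\sup J_0$. Each cube has volume one and contains exactly one point of $\mathbb Z^d$. Inside $[0,M)^d$, the lattice point count and the volume of the union thus differ only through cubes that cross the boundary. Indexing these cubes by their lattice points expresses the difference as a sum of $O(M^{d-1})$ bounded terms with a finite range of dependence. Its variance is $O(M^{d-1})$. The variances of the count and the volume, divided by $M^d$, tend to $\sigma_1(u,u)$ and $\sigma_0(u,u)$. These limits are therefore equal.

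Now let $u$ lie in a gap $(u_1,u_2)$, and put $v\equiv(u-u_1)/(u_2-u_1)$. Conditioning on the labeled cubes splits $\gamma(u,u;s)$ into two terms. The first is the covariance function of the conditional means, to which (4.8) applies. The second is

$$P(0\text{ and }s\text{ are assigned to }(u_1,u_2))\,\mathrm{Cov}\big(I(Y(0)\le v),I(Y(s)\le v)\big).$$

It is largest at $s=0$, where it is positive, and it vanishes outside $B(0,1/4)$. Its integral is thus at most $2^{-d}$ times its lattice sum. Hence $\sigma_1(u,u)>\sigma_0(u,u)$. $\square$

### 4.3 Proof of Theorem 3.3

**Part (i).** The restriction on $\theta$ was used only in Lemma 4.3, so it suffices to reprove that lemma.

Call $x\in\mathbb R$ *bridged* if there are adjacent sites with $s\le x<s'$. At most $C(j+1)$ pairs of sites straddle $x$ and have $s'-s\in(j,j+1]$. For $\rho\ge1$, a bridge longer than $\rho$ therefore exists with probability at most $C\rho^{2-\tau}$. A shorter bridge requires an active site in $[x-\rho,x]$, which has probability at most $C\rho(1-\pi(t))$. Hence, for a suitable $\epsilon_0$, each $x$ is bridged with probability at most $1/2$.

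If the cluster of $s$ extends beyond $s+Kk$, then $s+k,\dots,s+Kk$ are all bridged. For any $\rho\ge1$ and large $k$, consider the $K$ events that these points have bridges of length at most $\rho$. Each has probability at most $1/2$, and their pairwise covariances are at most $\alpha(k-2\rho-2;2\rho+2)$. Chebyshev's inequality, applied on each side of $s$, gives

$$\psi_t(Kk)\le2\big[CK\rho^{2-\tau}+K^{-1}+4\alpha(k-2\rho-2;2\rho+2)\big].$$

Let $k$, $\rho$ and $K$ tend to infinity, in that order.

**Part (ii).** *Construction.* Take a Poisson process of rate one on $\mathbb R$. Give each point a rank and a label, all independent and uniform on $[0,1]$. A point is a *cut* if it outranks all other points within distance one; this is the thinning of Matérn (1960). For a cut $c$, let $c^-<c<c^+$ be the nearest cuts of higher rank on each side. Its *parent* is the lower ranked of $c^-$ and $c^+$, as in the Cartesian tree of Vuillemin (1980).

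Write $\langle\cdot\rangle$ for the fractional part. For $x<y$, put $\chi_{x,y}(s)\equiv I(\langle s-x\rangle<\langle y-x\rangle)$. Then

$$\#\big([x,y)\cap(s+\mathbb Z)\big)=\lfloor y-x\rfloor+\chi_{x,y}(s).\tag{4.9}$$

Assign an owner to every real number by two rules.

- For a cut $c$, a point $s\in[c,c+1)$ belongs to $c$ if $\chi_{c^-,c^+}(s)=0$, and to the parent of $c$ otherwise.
- For consecutive cuts $c<c'$, the interval $[c+1,c')$ belongs to the lower ranked of the two.

Let $Z(s)=U(s)$ be the label of the owner of $s$. Then (A.1) holds, and the plateaus are the sets $A_c$ owned by the cuts.

*Equality of the covariances.* The set $A_c$ has one piece to the left of $c$. If $(c^-,c)$ contains no cut, that piece is $[c^-+1,c)$. Otherwise it is $\{s\in[c',c'+1):\chi_{c^-,c}(s)=1\}$, where $c'$ is the highest ranked cut in $(c^-,c)$. In both cases, the number of its points in $s+\mathbb Z$ is a constant plus $\chi_{c^-,c}(s)$. The piece to the right of $[c,c+1)$ is analogous. Adding the piece in $[c,c+1)$ gives

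$$\#(A_c\cap(s+\mathbb Z))=\text{const.}+\chi_{c^-,c}(s)+\chi_{c,c^+}(s)-\chi_{c^-,c^+}(s).$$

By (4.9), the right side does not depend on $s$. It therefore equals its average over $[0,1)$, which is $|A_c|$. By (2.1), $\sum_k\pi(k)=\int\pi$.

The labels are independent of the partition, so $\gamma(u,v;s)=\pi(s)(u\wedge v-uv)$. Once (3.2) is proved, the sums and integrals are finite and $\sigma_1\equiv\sigma_0$. Lemma 4.1(ii) then gives $M_n(F_n)\to M_0$ for $h_n\equiv1$.

*Locality.* Let $J=[j,j+1)$. Cuts $l<j-1$ and $r>j+1$ are said to *screen* $J$ if both outrank every point in $[j-1,j+1]$. In that case, the values of $Z$ on $J$ are determined by the marked points in $[l-1,r+1]$.

If the highest ranked point of $[j-1,j+\rho+1]$ lies in $(j+1,j+\rho]$, it can serve as $r$. Its position is uniform, and a similar argument applies on the left. Consequently,

$$P\big(J\text{ is screened, with }[l-1,r+1]\text{ inside the }\rho\text{-neighborhood of }J\big)\ge1-\frac C{1+\rho}.\tag{4.10}$$

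This holds uniformly for Poisson rates in $[1/2,1]$.

*Mixing.* It suffices to consider large $k$. Let $S_1,S_2$ be as in the definition of $\alpha(k;b)$, and let $X_i$ be an indicator function of the r.f. on $S_i$. Let $\mathcal J_i$ be the collection of intervals $[j,j+1)$, $j\in\mathbb Z$, that meet $S_i$. It has at most $(2p+1)b$ members.

Put $\epsilon\equiv80k^{-1}\log k$. Call a Poisson point *high* if its rank exceeds $1-\epsilon$, and *low* otherwise. The marked process $\Pi$ of high points is independent of the low points. It determines which high points are cuts, and it determines $c^-$ and $c^+$ for each high cut $c$.

Let $\Omega_0$ be the event that every $J=[j,j+1)$ in $\mathcal J_1\cup\mathcal J_2$ has high cuts $l<j-1$ and $r>j+1$ within distance $k/5$. On each side of $J$ there is room for at least $k/20$ disjoint intervals of length three. Each of them independently contains exactly one high point, lying in its middle third, with probability $\epsilon e^{-3\epsilon}\ge\epsilon/2$. Such a point is a cut. Thus

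$$P(\Omega_0^c)\le Cb\,e^{-\epsilon k/40}=Cbk^{-2}.$$

On $\Omega_0$, the values of $Z$ on $J$ depend only on $\Pi$ and the low points within distance $k/5+1$ of $J$. Hence $X_1$ and $X_2$ are conditionally independent given $\Pi$ on this event. With $f_i\equiv E(X_i\mid\Pi)$,

$$|\mathrm{Cov}(X_1,X_2)|\le|\mathrm{Cov}(f_1,f_2)|+Cbk^{-2}.\tag{4.11}$$

Repeat the construction with the low points alone, and let $X_i^0$ be the same indicator function evaluated on the resulting r.f. It is independent of $\Pi$. The two r.f.s agree on $J$ whenever $J$ is screened in the low configuration and $[l-1,r+1]$ contains no high point. By (4.10),

$$|f_i-EX_i^0|\le\varphi_i\equiv\sum_{J\in\mathcal J_i}\frac C{1+\min\{\mathrm{dist}(J,\Pi),k/5\}}.$$

The variables $\varphi_1$ and $\varphi_2$ depend on disjoint parts of $\Pi$, so they are independent. Since $P(\mathrm{dist}(J,\Pi)\le x)\le\epsilon(2x+1)$,

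$$E\varphi_i\le Cb\,(k^{-1}+\epsilon\log k)\le Cbk^{-1}(\log k)^2.$$

Therefore $|\mathrm{Cov}(f_1,f_2)|\le E(\varphi_1\varphi_2)+E\varphi_1E\varphi_2\le Cb^2k^{-2}(\log k)^4$. With (4.11), this proves (3.2). $\square$

### 4.4 Proofs of the Corollaries

**Proof of Corollary 3.1:** If $G$ is continuous, Theorem 3.2(i) excludes equality. If $G$ has an atom at $z_0$, take $U(\cdot)$ from the proof of Theorem 3.2(ii), with

$$\mathcal E=[0,1]\setminus(G(z_0-),G(z_0)),$$

and put $Z(s)\equiv G^{-1}(U(s))$. This r.f. has marginal $G$ and a finite range of dependence. For every $z$, we have $I(Z(s)\le z)=I(U(s)\le G(z))$ and $G(z)\in\mathcal E$. The difference between (1.3) and (1.2) is thus a nonnegative definite kernel with zero diagonal, so it vanishes. $\square$

**Proof of Corollary 3.2:** Let $e_j^h$ and $e_j^0$ be the eigenvalues of the two covariance operators on $L^2[0,1]$, in decreasing order. Since $\sigma_h-\sigma_0$ is nonnegative definite, the min-max principle gives $e_j^h\ge e_j^0$ for all $j$. The traces differ by Theorem 3.2(i), so $e_i^h>e_i^0$ for some $i$.

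The two squared norms have the laws of $X_h\equiv\sum_je_j^h\chi_j$ and $X_0\equiv\sum_je_j^0\chi_j$, where the $\chi_j$ are i.i.d. chi-squared variables with one degree of freedom. In this coupling $X_0\le X_h$. With positive probability, $e_i^0\chi_i<x<e_i^h\chi_i$. Independently, the sum of the other terms of $X_0$ falls below any given positive number with positive probability. Hence $P(X_0\le x<X_h)>0$. $\square$
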